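# Noise-induced synchronization of infinitely many Hegselmann-Krause agents: in probability, but not almost surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many Hegselmann-Krause (HK) agents on the real line are known to quasi-synchronize almost surely under non-degenerate i.i.d. noise whose amplitude is at most the confidence threshold $\epsilon$. The line also has room for infinitely many agents at finite density, and we ask whether noise still synchronizes them. We take noise with a log-concave density that is bounded away from zero on its support, an interval of length $w<\epsilon$. The initial spacings are stationary, ergodic, integrable and sometimes larger than $\epsilon$. Uniform noise with a Poisson initial state is an example. We prove that any two agents are within distance $w$ with probability tending to one, and that an agent's cluster has size of order $t^{1/3}$ in probability. Yet almost surely every pair is torn apart infinitely often, and the upper limit of its distance is at least $\epsilon+w/2$.

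## I. Introduction

In the HK model [1], each agent moves to the average of the agents within distance $\epsilon$ of it. This local rule generally leaves a population fragmented, and small noise can undo the fragmentation. Su, Chen and Hong [2] proved this on a bounded interval. Su, Guo, Chen and Chen [3] proved it on the whole line: under non-degenerate i.i.d. noise of amplitude at most $\epsilon$, a finite population almost surely (a.s.) comes within distance $\epsilon$ and stays so forever, while larger noise prevents this. Later work treats heterogeneous thresholds [4] and higher dimensions [5].

All these results concern finitely many agents. Once the boundary is removed, one can fix the density of the population instead of its size. Do two given agents then still end up together? The method of [3] cannot tell. It waits for a favorable noise pattern that puts the whole population into an absorbing set of synchronized states. In an infinite population, a synchronized cluster can always be struck by another one.

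In this paper we answer the question for the noises and initial states described in the abstract. Synchronization survives in probability, with the same critical amplitude $\epsilon$. Almost sure quasi-synchronization fails at every amplitude $0<w<\epsilon$, even for a single pair. The reason is that a much heavier cluster captures the near side of a lighter one before the far side. We also determine the order of growth of the clusters.

The picture of HK clusters as coalescing Brownian particles, with variance inversely proportional to mass, was proposed heuristically for a continuous-time model in [6] and developed in [7]. Funaki [8] derived a related coagulation dynamics in a zero-temperature limit. Konarovskyi [9], [10] constructed and studied the corresponding flow, for which the exponent $1/3$ is known. See [11] for a lattice model of aggregation. In [9]–[11], merging is irreversible by definition. HK groups, by contrast, can split or form long chains, and they do not conserve their center of mass. We have to control these effects at fixed noise and fixed density.

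Our main tool is that the empty space in each gap between consecutive agents is a submartingale. The total space per agent is fixed, so its expected growth over all time is finite. Every unsynchronized group uses up part of this amount. That estimate is a noisy relative of the argument in [12], where the leftmost of $n$ noiseless agents advances by order $n^{-2}$.

Section II sets up the model, Section III states and proves the results, and Section IV concludes.

## II. Model and definitions

The set of agents is $\mathcal V=\mathbb Z$. With $\mathcal N_i(t)=\{j:|x_j(t)-x_i(t)|\le\epsilon\}$, the update rule is
$$
x_i(t+1)=y_i(t)+\xi_i(t+1),\qquad y_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).\tag{1}
$$
We assume the following throughout.

**(A1)** The noises are i.i.d. and independent of $x(0)$. Their density $f$ vanishes outside $[\delta_1,\delta_2]$, and is log-concave and bounded away from zero on this interval. The amplitude is $w=\delta_2-\delta_1>0$ and the variance is $\sigma^2$.

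**(A2)** We have $x_0(0)=0$. The spacings $x_{i+1}(0)-x_i(0)\ge0$ form a stationary ergodic sequence with mean $\mu<\infty$, and exceed $\epsilon$ with positive probability.

Thus uniform and truncated Gaussian noises are allowed, as are Poisson initial states of any intensity. Since $x_i(0)/i\to\mu>0$ and steps are bounded, all neighbor sets are finite.

**Definition 2.1.** Agents $i,j$ *quasi-synchronize* if $\limsup_t|x_i(t)-x_j(t)|\le\epsilon$, as in [2], [3]. They *synchronize in probability* if $P\{|x_i(t)-x_j(t)|\le\epsilon\}\to1$.

For $w<\epsilon$, we rescale and subtract the common drift, so that in the proofs $\epsilon=1$ and $E\xi=0$. Put $\lambda=1+w$ and fix any
$$0<\eta\le\tfrac1{10}\min\{1-w,-\delta_1,\delta_2\}.$$
Positive constants $c,C$ depend only on $f$, $\eta$ and the law of $x(0)$. Let $\mathcal F_t$ be generated by $x(0)$ and the noises up to time $t$.

By the *position* of an agent we mean $y_i(t)$. One step is written $y\mapsto x=y+\xi\mapsto y'$, and a bar denotes an average. The mean of the $x_j$ in $[u-1,u+1]$ is nondecreasing in $u$, so averaging preserves order. Noise does not, and we rank the positions by
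$$
z_k(t)=\inf\big\{u:\ \#\{i>0:y_i(t)\le u\}-\#\{i\le0:y_i(t)>u\}\ge k\big\}.
$$
Then $z_k(0)=y_k(0)$ and $|z_k(t+1)-z_k(t)|\le2$. Shifting the labels shifts the ranks. Hence the differences $z_{k+1}(t)-z_k(t)$ are stationary in $k$, jointly in $t$, with mean $\mu$. They are also ergodic, being a factor of the spacings and the i.i.d. noises.

**Definition 2.2.** The *vacancy* of gap $k$ is $V_k=(z_{k+1}-z_k-\lambda)^+$, and the gap is *open* if $V_k>0$. The open gaps divide the agents into *groups*. A *cluster* is a group of diameter at most $\eta$.

The points $z_k,z_{k+1}$ are the *edges* of an open gap $k$. An edge is *active* if its group is not a cluster. Its *weight* $m$ is the number of agents within distance $\eta$ of it. Its *retreat* $d$ is $z_k-z_k'$ or $z_{k+1}'-z_{k+1}$, respectively.

Agents on opposite sides of an open gap neither see nor pass each other in the next step. Its two retreats $d_-,d_+$ are therefore independent given the present state, and
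$$V_k'=(V_k+d_-+d_+)^+.\tag{2}$$
All agents of a cluster move to the single point $\bar y+\bar\xi$.

For a quantity $g$ attached to edges, $\langle g\rangle_t$ denotes the expected sum of $g$ over the two edges of gap $0$ at time $t$. The sum is zero if that gap is closed. Each rank is counted in the weight of at most two edges, so stationarity gives
$$\langle m\rangle_t\le2.\tag{3}$$

## III. Main Results

**Theorem 3.1** (Synchronization of an infinite population). *Assume (A1) and (A2), and let $i\ne j$. If $w<\epsilon$, then:*

*(i) $P\{|x_i(t)-x_j(t)|\le w\}\to1$.*

*(ii) Both $Z_t=|\mathcal N_i(t)|$ and $Z_t=|x_i(t)-tE\xi|$ satisfy*
$$\lim_{B\to\infty}\liminf_{t\to\infty}P\{B^{-1}t^{1/3}\le Z_t\le Bt^{1/3}\}=1.$$

*(iii) A.s. $\limsup_t|x_i(t)-x_j(t)|\ge\epsilon+w/2$. In particular, a.s. no pair of agents quasi-synchronizes.*

*If $w>\epsilon$, then $i,j$ do not synchronize in probability.*

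The last assertion is immediate. Since $\xi_i-\xi_j$ is symmetric, $P\{|x_i(t)-x_j(t)|>\epsilon\}\ge P\{\xi_i-\xi_j>\epsilon\}>0$ for all $t\ge1$. From now on $w<\epsilon=1$ and $E\xi=0$. Conclusions (i) and (ii) follow from Proposition 3.1, and (iii) from Proposition 3.2.

**Proposition 3.1** (The state at a fixed time). *With probability tending to one, $i$ and $j$ have the same position at time $t$ and belong to a cluster. Its size and $|y_i(t)|$ are of order $t^{1/3}$ in the sense of (ii).*

*Proof of Theorem 3.1 (i), (ii).* On this event, $\mathcal N_i(t+1)$ is that cluster and $x_i(t+1)-x_j(t+1)=\xi_i(t+1)-\xi_j(t+1)$. ∎

The proof of the proposition begins with the motion of one edge. In the next two lemmas, probabilities and expectations are conditional on the present state.

**Lemma 3.1.** *An edge of weight $m$ has the following properties.*

*(a) $d=\zeta+d^*$, where $0\le d^*\le3$, $|\zeta|\le1$, $E\zeta=0$, $E\zeta^2\le C/m$ and $P\{\zeta\ge0\}\ge1/e$. The variable $\zeta$ uses only the noises of agents within distance $w$ of the edge.*

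*(b) $Ed+E\zeta^2\ge c/m$.*

*(c) If some agent is at distance $u\le1-\eta$ from the edge, then $Ed\ge cu/m$.*

*Proof.* By reflection and translation, let the edge be at $0$ with its agents on the right. Among these agents put $I=\{j:y_j\le\eta\}$ and $J=\{j:x_j\le\delta_2\}\neq\emptyset$. After the noise is added, the leftmost agent sees all of $J$, and its other neighbors lie beyond $\delta_2$. Hence $d\ge\bar x_J$.

Given $J$, the $x_j$ are independent. For $j\in J$, the density of $x_j$ is proportional to $f(x-y_j)$ on $[\delta_1+y_j,\delta_2]$. By log-concavity, $f(x-y_j)/f(x)$ is nondecreasing there. So
$$E[x_j\mid J]\ge E[\xi\mid\xi\ge\delta_1+y_j]\ge cy_j,$$
where the last inequality uses $E\xi=0$ and the lower bound on $f$. Thus $\beta:=E[\bar x_J\mid J]\ge c\bar y_J$. Put $\zeta=\bar x_J-\beta$, so that $d^*\ge\beta\ge0$.

Agents of $I$ belong to $J$ independently, each with probability at least $c$. Therefore $E\zeta^2\le E|J|^{-1}\le C/m$. Sums of independent log-concave variables are log-concave, and a log-concave variable is at least its mean with probability at least $1/e$ [13]. Applying this given $J$ completes (a).

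If $|J|\ge2|J\cap I|$, then $\bar y_J\ge\eta/2$. Otherwise $|J|\le2m$ and $\operatorname{Var}(\bar x_J\mid J)\ge c|J\cap I|/|J|^2\ge c/m$. This proves (b), and shows that always
$$\bar y_J+|J|^{-1}\ge c/m.\tag{4}$$

For (c), let $y_j=u$. With probability at least $c$ we have $x_j\le1+\delta_1$, and then the leftmost agent sees $j$. Condition on $J$ and on the noises outside $J$, which determine this event. The conditional mean of $d$ is always at least $\beta\ge0$. If $j\in J$, then $\bar y_J\ge u/|J|$, and (4) gives $\beta\ge cu/m$. If $j\notin J$ and $x_j\le1+\delta_1$, the conditional mean is at least $(|J|\beta+\delta_2)/(|J|+1)\ge c/m$, again by (4). ∎

By (2) and Lemma 3.1, each $V_k(t)$ is a submartingale. Hence $v(t)=EV_0(t)$ increases to a limit $v_\infty\le\mu$. Write
$$\omega(t)=v_\infty-v(t)\longrightarrow0.$$
Also $v(1)>0$. Indeed, a spacing larger than $1$ is not reduced by averaging, and it opens if the finitely many nearby agents receive almost extreme noises pointing away from it.

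Put $\Gamma_k^l=E[V_k(t+l)\mid\mathcal F_t]-V_k(t)$. This is nonnegative and nondecreasing in $l$. The key estimate says that an active edge creates vacancy.

**Lemma 3.2.** *There is a constant $L$ such that, if gap $k$ is open and its edge $z_{k+1}$ is active with weight $m$, then $\Gamma_k^L+\Gamma_{k+m}^L\ge c/m^2$. The mirror statement holds for $z_k$.*

*Proof.* Keep the coordinates and the set $I$ of Lemma 3.1. Call the agents beyond $\eta$ *outer*, and let $y^*$ be their least position. Fix $\kappa=\min\{\eta,(8e^2\|f\|_\infty)^{-1}\}$.

If an agent lies in $[\kappa/m,1-\eta]$, Lemma 3.1(c) gives $\Gamma_k^1\ge c/m^2$. Otherwise we call the edge *plain*. At a plain edge, after the noise is added, the agents of $I$ see each other. The least outer value $X$ satisfies $X\ge\max_Ix_i+8\eta$. So $d\ge\bar x_I$. Put $U=V_k+d_-+\bar x_I$. Since $EU\ge V_k$, (2) gives
$$\Gamma_k^1\ge E\max\{d-\bar x_I,\,-U\}.\tag{5}$$

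*Step 1: the effect of a contact.* Suppose that the edge is plain and
$$P\{X\le1+r-\kappa/m\}\ge p>0\quad\text{for some }r\in[\delta_1+2\eta,\delta_2].\tag{6}$$
We claim that, for a constant $c_p>0$, either $\Gamma_k^1\ge c_p/m$, or the following event has probability at least $c_p$:

> (∗) Gap $k$ stays open, the new edge has weight at most $Cm$, and some agent lies at a distance in $[\eta/m,\,1+r+\eta]$ from it.

Each $x_i$, $i\in I$, falls in $[r-\kappa/m,r]$ with probability at least $c/m$, independently of the others and of $X$. If all of them do and the event in (6) occurs, then $d-\bar x_I\ge4\eta/m$. By (5), this proves the claim for $m$ below any bound depending on $p$.

For general $m$, with probability at least $p'=cp$, some $i\in I$ with $x_i\le r$ sees an outer agent. For large $m$, Chebyshev's inequality gives $P\{\bar x_I<-\eta\}\le p'/4$. The density of $U$ is at most $m\|f\|_\infty$, so $P\{|U|\le\alpha/m\}\le p'/4$ for some $\alpha=\alpha(p)\in(0,\eta]$.

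On the remaining event, of probability at least $p'/2$, either the maximum in (5) is at least $\alpha/m$, or $U>0$ and $d<\bar x_I+\eta/m$. It suffices to verify (∗) in the second case. The gap stays open because $U>0$. The inequalities $\bar x_I+4\eta/m\le y_i'\le1+r$ and $d\ge-\eta$ place $i$ at the required distance.

To bound the weight, take $j$ with $y_j'\le d+\eta\le\bar x_I+2\eta$. If $j$ has $a$ neighbors in $I$ and $b$ outer neighbors, then $-a+8\eta b\le2\eta(a+b)$. So $a\ge1$ and $a+b\le Cm$. The values $x_j$ of all such agents are covered by two unit intervals, in each of which all agents are neighbors. Hence there are at most $Cm$ of them, and the claim follows.

*Step 2: a nearby outer agent.* Let $\ell_n=\min\{1+(n-1)\eta,\lambda-2\eta\}$. We show by induction that
$$y^*\le\ell_n\quad\Longrightarrow\quad\Gamma_k^{n+1}\ge c_n/m^2.\tag{7}$$
This is already known for edges that are not plain, which covers $n=0$. For a plain edge and $n\ge1$, we have $X\le\ell_n+\delta_1+\eta$ with probability at least $c$. So (6) holds with $r=\ell_n+\delta_1+2\eta-1$.

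The agent in (∗) is then at distance at most $\ell_n-7\eta\le\ell_{n-1}$. At the next step, apply Lemma 3.1(c) if this distance is at most $\eta$, and the induction hypothesis otherwise. This proves (7). Finitely many $n$ cover all $y^*\le\lambda-2\eta$.

*Step 3: the remaining plain edges.* Put $y^\circ=\lambda-\kappa/m$ and $\Sigma=\sum_{j\text{ outer}}(y^\circ-y_j)^+$.

If $\Sigma\ge\kappa$, independence and the lower bound on $f$ give $P\{X\le y^\circ+\delta_1\}\ge c$. This is (6) with $r=\delta_2$. Since $1+\delta_2+\eta\le\lambda-2\eta$, we conclude by Step 1, followed by Lemma 3.1(c) or (7).

If $\Sigma<\kappa$, consider only the agents to the right of gap $k$, and modify their state. Move $I$ to $-2\kappa/m$, and move the outer agents below $y^\circ$ to $y^\circ$. The total displacement is at most $4\kappa$. As $f$ is unimodal, the law of $x$ changes by at most $4\kappa\|f\|_\infty\le e^{-2}/2$ in total variation.

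In the modified state $V_{k+m}\ge\kappa/m$. By Lemma 3.1(a), this still holds after one step with probability at least $e^{-2}$. In the true state, $V_{k+m}'\ge\kappa/m$ therefore has probability at least $e^{-2}/2$. But there $V_{k+m}=0$, because the edge is active. So $\Gamma_{k+m}^1\ge c/m$. ∎

**Lemma 3.3.** *For $r\ge4$ and $t\ge1$,*
$$\sum_{u\le t}\langle m^{-1}1_{V\le r}\rangle_u\le Cr,\qquad\sum_{u\le t}\langle1_{V\le r}\rangle_u\le C\sqrt{rt},\qquad\sum_{u\le t}\langle1\rangle_u\le Ct^{2/3}.\tag{8}$$
*Moreover,*
$$\sum_{u\le t}\langle1_{\rm active}\rangle_u=o(t^{2/3}),\qquad\sum_{u\le t}\langle m^{-1}1_{\rm active}\rangle_u=o(t^{1/3}).\tag{9}$$

*Proof.* Let $h$ be the convex function that vanishes on $(-\infty,0]$ and has $h'(a)=1+\min\{a/2r,1\}$ for $a>0$. Then $h(V_0)$ is a submartingale with mean at most $2\mu$. For $0<V\le r$ and $|D|\le4$,
$$h(V+D)\ge h(V)+h'(V)D+D^2/4r.$$
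Take $D=d_-+d_+$. The retreats are conditionally independent with nonnegative means. Each satisfies $Ed+Ed^2\ge c/m$, by Lemma 3.1(b) and $E\zeta^2\le2Ed^2+6Ed$. Summing the drift of $h(V_0)$ gives the first bound in (8). The second follows from (3) and the Cauchy-Schwarz inequality. For the third, add $\langle1_{V>r}\rangle_u\le2\mu/r$ and take $r=4t^{1/3}$.

In Lemma 3.2 the map $k\mapsto k+m$ is injective. Stationarity therefore gives
$$b_u:=\langle m^{-2}1_{\rm active}\rangle_u\le C\big(v(u+L)-v(u)\big),$$
so $\sum b_u<\infty$. By Hölder's inequality and (3), the summands in (9) are at most $Cb_u^{1/3}$ and $Cb_u^{2/3}$. Hölder's inequality applied to the tail of $\sum b_u$ gives (9). ∎

From here on, $R=t^{1/3}$. The next lemma provides walls that shut out all but finitely many agents. Let $\mathcal B(K,t_0,t)$ be the event that there are gaps $k_-\in[-KR,-KR/2]$ and $k_+\in[KR/2,KR]$ such that:

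- both are open throughout $[t_0,t]$, and $i,j$ lie between them;
- at time $t$, all agents between them lie within $(\mu+2)KR$ of the origin.

**Lemma 3.4.** *For fixed $K,t_0\ge1$,*
$$\limsup_{t\to\infty}P\{\mathcal B(K,t_0,t)^c\}\le C\big(\omega(t_0)+K^{-3/2}\big).$$

*Proof.* Put $W=KR$. Choose a smooth $\chi\ge0$ supported in $[1/2,1]$ with integral $1$. Choose a smooth $0\le\phi\le1$ equal to $1$ on $[-\mu-1,\mu+1]$ and supported in $[-\mu-2,\mu+2]$. Define
$$\Theta(u)=\frac1W\sum_k\int_{O_k(u)}\psi_k(y)\,dy,\qquad\psi_k(y)=\chi(k/W)\phi(y/W).$$
Here $O_k=(z_k+\lambda/2,\,z_{k+1}-\lambda/2)$, which is empty for a closed gap. By the ergodic theorem, $\Theta(t_0)\to v(t_0)\ge v(1)$ a.s. as $t\to\infty$.

We estimate the increments of $W\Theta$. At active edges, decompose $d=\zeta+d^*$ as in Lemma 3.1. At the left and right edges of a cluster, take instead $\zeta=\bar\xi$ and $\zeta=-\bar\xi$; again $d^*\ge0$.

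For an open gap with $O_k=(a,b)$, replace its increment by the signed integrals $\int_b^{b+\zeta_+}\psi_k+\int_{a-\zeta_-}^a\psi_k$. The error is at most $C(V_k'-V_k-\zeta_--\zeta_+)$. For a closed gap, replace the increment by zero, with error at most $CV_k'$. Over $[t_0,t]$, these errors contribute at most $C\omega(t_0)$ to $E|\Theta(t)-\Theta(t_0)|$.

An active edge now contributes a bounded predictable multiple of $\zeta$, plus $O(\zeta^2/W)$. Different groups use independent noises. Thus the resulting martingale in $\Theta$ has variance at most
$$CW^{-1}\sum_{u\le t}\langle m^{-1}1_{\rm active}\rangle_u=o(1),$$
and the remainders obey the same bound in $L^1$.

For a cluster of size $m$ between gaps $k$ and $k+m$, let $b$ and $a$ be the adjacent endpoints of $O_k$ and $O_{k+m}$. Then $|a-b|\le2$, and the two edges together contribute
$$\int_0^{\bar\xi}\big[\psi_k(b+y)-\psi_{k+m}(a+y)\big]dy=\big[\psi_k(b)-\psi_{k+m}(a)\big]\bar\xi+O(m\bar\xi^2/W^2).$$
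By (8), these remainders contribute at most $Ct^{2/3}/W^2=CK^{-2}$ to $\Theta$ in $L^1$. The first term has mean zero and variance at most $C\min\{m,W\}/W^2$. The sum of $\min\{m,W\}$ over the contributing clusters is at most $CW$. So the corresponding martingale in $\Theta$ has variance at most $Ct/W^3=CK^{-3}$. Altogether,
$$E|\Theta(t)-\Theta(t_0)|\le C\big(\omega(t_0)+K^{-3/2}\big)+o(1).$$

Stopping the submartingale $V_k$ at its first zero from time $t_0$ on gives
$$E\big[V_k(t);\ \text{gap }k\text{ is closed at some time in }[t_0,t]\big]\le\omega(t_0).\tag{10}$$
Such gaps contribute at most $C\omega(t_0)$ to $E\Theta(t)$. By Markov's inequality, outside an event of the stated probability, some gap that stayed open contributes a positive amount. Take it as $k_+$, and obtain $k_-$ by reflection. The support of $\phi$ gives the bound on positions. Finally, $i,j$ lie between these gaps at the fixed time $t_0$ with probability tending to one, and cannot cross them. ∎

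Let $s$ be uniform on the integers in $[t/2,3t/4]$, independently of the system. Call the state at time $s$ *$(K,\gamma)$-regular* if every open gap $k$ with $|k|\le KR$ has $\gamma R\le V_k\le R/\gamma$ and lies between two clusters of size at least $\gamma R$.

**Lemma 3.5.** *(a) For $K\ge1$ and $0<\gamma<1$, regularity fails with probability at most $CK\sqrt\gamma+o(1)$.*

*(b) With probability tending to one, $i,j$ belong to the same cluster at time $s$.*

*Proof.* If regularity fails, some edge in the window is of one of four kinds: it is active; $V<\gamma R$; $V>R/\sqrt\gamma$; or $V\le R/\sqrt\gamma$ and $m<\gamma R$. By (8), (9) and Markov's inequality, the expected number of such edges is at most
$$\frac{CKR}t\Big(o(t^{2/3})+\sqrt{\gamma Rt}+\frac{t\sqrt\gamma}R+\gamma R\cdot\frac R{\sqrt\gamma}\Big).$$
This proves (a).

For (b), require $\mathcal B(K,t_0,t)$ and regularity. Require also that every gap with $|k|\le KR$ that is open at time $s$ has been open since $t_0$. By (10), the last requirement removes probability at most $CK\omega(t_0)/\gamma$. Choosing $K$, then $\gamma$, then $t_0$ makes the total exceptional probability arbitrarily small.

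Outside the exceptional event, $i$ and $j$ lie in clusters. Any open gap between them is one of the finitely many gaps that separated them at time $t_0$. By (8), each fixed gap is open at time $s$ with probability $O(t^{-1/3})$. ∎

It remains to study finite systems evolving in isolation. Lemma 3.1 applies to the two ends of such a system.

**Lemma 3.6.** *Consider an isolated system of $n\le R^{9/8}$ agents with diameter at most $4$. With probability tending to one, uniformly over such systems, it becomes one cluster within $R^{3/2}$ steps, and no agent moves farther than $R^{4/5}$ in $2R^{3/2}$ steps.*

*Proof.* The diameter satisfies $\ell'=\ell-D$, where $D$ is the sum of the two retreats. So $\ell$ is a supermartingale. We claim that $ED+ED^2\ge c/n$, conditionally on any state with $\ell>\eta$.

If an agent is at a distance in $(\eta,1-\eta]$ from an end, use Lemma 3.1(c). Otherwise the two variables $\zeta$ use disjoint sets of noises. Each then satisfies $E\zeta^2\le2ED^2+12ED$, and Lemma 3.1(b) applies.

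Let $h=R^{1/4}$, and let $\tau$ be the exit time of $\ell$ from $(\eta,h)$. Until $\tau$, the nonnegative process $4h\ell-\ell^2$ has drift at most $-c/n$. Hence $E\tau\le Cnh=o(R^{3/2})$, and $P\{\ell_\tau\ge h\}\le4/h$. The outward displacement of each end is at most $-\sum\zeta$, a martingale with bounded increments. Doob's inequality finishes the proof. ∎

An *episode* begins when two clusters come within distance $4$, and lasts $\lfloor2R^{3/2}\rfloor$ steps. We call an evolution *orderly* if it consists of free motion of clusters interrupted by disjoint episodes. In each episode the two clusters must behave as in Lemma 3.6, while every other cluster stays at distance more than $4$ from all agents outside it.

**Lemma 3.7.** *Consider isolated systems with a fixed number of clusters. Suppose their sizes and positions, divided by $R$, converge to positive masses and distinct points. For any fixed $T$, the first $TR^3$ steps are orderly with probability tending to one.*

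*With space divided by $R$ and time by $R^3$, the trajectories and episode times converge in law to the trajectories and collision times of the following system. Particles perform independent Brownian motions with variance rate $\sigma^2/\text{mass}$, and two that meet become one particle with the sum of their masses.*

*Proof.* Until the first episode, the clusters are independent random walks with bounded centered steps of variance $\sigma^2/\text{size}$. The invariance principle gives convergence up to and including the first collision time. In the limit, a.s. only one pair collides at that time.

By Lemma 3.6, this pair merges in a time and distance that vanish on our scale. The other clusters move by $o(R)$ meanwhile. Apply the strong Markov property at the end of the episode, and induct on the number of clusters. ∎

*Proof of Proposition 3.1.* By Lemmas 3.4 and 3.5, we can choose $K,t_0,\gamma$ so that, outside an event of arbitrarily small probability, three things hold: $\mathcal B(K,t_0,t)$ occurs, the state at time $s$ is regular, and $i,j$ share a cluster at time $s$. The agents between $k_-$ and $k_+$ then evolve in isolation during $[s,t]$.

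The pair $(k_-,k_+)$ depends on the future. However, by regularity it is one of boundedly many pairs of gaps that are open at time $s$. For each such pair enclosing $i$, run the enclosed system in isolation with the same noises. Up to translation, its rescaled initial data lie in a compact set to which Lemma 3.7 applies. Also $(t-s)/R^3\in[1/4,1/2]$.

In the limit system, neither the collision times nor the positions at a positive time have atoms. By compactness, two statements therefore hold uniformly over the candidate systems. With probability tending to one, the system is orderly and is not in an episode at time $t$. Also, $P\{|y_i(t)|\le R/B\}$ tends to zero as $t\to\infty$ and then $B\to\infty$.

A union bound transfers both statements to the true system. Hence $i,j$ occupy one point at time $t$, in a cluster of size between $\gamma R$ and $2KR$. The upper bound on $|y_i(t)|$ is part of $\mathcal B(K,t_0,t)$. ∎

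We now show that this agreement is never permanent.

**Proposition 3.2** (Recurrent separation). *A.s. $|x_i(t)-x_j(t)|\ge1-\delta_1-3\eta$ for infinitely many $t$.*

*Proof of Theorem 3.1 (iii).* The reflection $x_i\mapsto-x_{-i}$ preserves (A1) and (A2), so we may assume $-\delta_1\ge w/2$. Let $\eta\downarrow0$ along a sequence. There are only countably many pairs. ∎

Call the inequality in Proposition 3.2 a *separation*. A sufficiently unequal collision causes one with probability bounded below.

**Lemma 3.8.** *There are constants $K_0,c>0$ with the following property. Let an isolated system consist of two clusters, each at a single point, at a distance in $(\lambda,4]$. Suppose the left cluster $S$ contains $i,j$ and has size $n\ge\sqrt R$. Suppose the right cluster $H$ has $|H|\ge K_0n$ and $n+|H|\le R^{9/8}$. For large $R$, a separation occurs within $2R^{3/2}$ steps with probability at least $c$.*

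*Proof.* Let $c_0=P\{\xi<-\eta\}/4$. Choose $q>0$ with $q+\sqrt q\le\min\{\eta,c_0\}$. Put $p=q^2/4$ and $\theta=\min\{q/4,\,p/(8\|f\|_\infty)\}$. We take $K_0$ large in terms of $\theta$.

The set $H$ always has diameter at most $\theta$. Indeed, by induction its agents see one another, and each then moves to within $2/K_0$ of $\bar x_H$. At each step put
$$b=\min_Hy+\delta_1-1.$$
An agent with $x<b$ sees nobody in $H$.

Consider $\bar\xi_H$, the fraction of $H$ with $\xi\le\delta_1+\theta$, and the fractions of $S$ with $x<b$ and with $x<b+2\theta$. By Hoeffding's inequality, with probability tending to one, these are within $n^{-1/3}$ of their conditional means in each of the first $2R^{3/2}$ steps. We work on this event. Then $b$ changes by at most $2\theta$ per step.

The window of radius $1$ centered at $b+2\theta$ contains at least $c\theta|H|$ agents of $H$, all at or beyond $b+1$. It contains at most $n$ other agents. By monotonicity of the window mean,
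$$x\ge b+2\theta\quad\Longrightarrow\quad y'\ge b+1-\eta.\tag{11}$$

We also use the following observation, for $a>0$ and $u\ge0$.

> (∗∗) If at most $an$ agents of $S$ have $x>b+u$, then all but $\sqrt a\,n$ of the agents with $x<b$ have $y'\le b+u+\sqrt a$.

To see this, note that $x<b-1$ implies $y'<b$. The agents in $[b-1,b)$ see each other. If there are at least $\sqrt a\,n$ of them, each has at most a fraction $\sqrt a$ of its neighbors beyond $b+u$, and none beyond $b+1$.

Let $\tau$ be the first step in which at least $pn$ agents of $S$ have $x\ge b$. Since the gap is initially open, $\tau\ge2$. Any step that starts from a single cluster qualifies. So Lemma 3.6 gives $\tau\le R^{3/2}+1$ with probability tending to one.

Apply (∗∗) to step $\tau-1$, with $a=p$ and $u=0$. At the start of step $\tau$, all but $qn$ agents of $S$ then have $y\le b+q$. Consequently at least $2c_0n$ agents have $x<b$ in step $\tau$. Apply (∗∗) again, with $a=q$ and $u=\delta_2+q$. At least $c_0n$ agents of $S$ have
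$$y'\le b+\delta_2+\eta.$$
On the other hand, at most $pn/2$ agents of $S$ have $x\in[b,b+2\theta)$. By (11), at least $pn/2$ have $y'\ge b+1-\eta$.

The agents of $S$ are exchangeable, and $\tau$ and $b$ are symmetric in them. So $y_j'-y_i'\ge1-\delta_2-2\eta$ with probability at least $c_0p/2-o(1)$. The next noises satisfy $\xi_j-\xi_i\ge w-\eta$ with a fixed positive probability, which gives a separation. ∎

*Proof of Proposition 3.2.* Fix $t_1$, and let $\mathcal A$ be the event that there is no separation after $t_1$. Suppose that $P(\mathcal A)=\alpha>0$.

*Step 1: a starting configuration.* Let $\mathcal G$ be the event that at time $s$ there are consecutive clusters $C_{-1},C_0,\dots,C_n$, with $n\ge2$, such that:

- $i,j\in C_0$ and $|C_1|+\dots+|C_n|\ge K_0|C_0|$;
- all their sizes and mutual distances are at least $\gamma R$;
- their ranks lie in $[-R/\gamma,R/\gamma]$, and their union has diameter at most $R/\gamma$.

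Apply Lemma 3.4 with $K$, with $K'=(4K_0+2)K$ and with $3K'$, and then apply Lemma 3.5. This gives $P(\mathcal G)\ge1-\alpha/2$ for some fixed $\gamma\in(0,1)$ and all large $t$.

By Lévy's zero-one law, $\mathcal A_s=\{P(\mathcal A\mid\mathcal F_s)>1/2\}$ satisfies $P(\mathcal A\triangle\mathcal A_s)\to0$. The measure $Q=P(\,\cdot\mid\mathcal G\cap\mathcal A_s)$ therefore satisfies $Q\le3P/\alpha$ for large $t$, and
$$Q(\mathcal A)\to1.\tag{12}$$
The noises after time $s$ have their usual law under $Q$.

Repeat the union bound in the proof of Proposition 3.1, with horizon $2t$ and walls much farther away. Outside an event of arbitrarily small $Q$-probability, the $C_l$ belong during $[s,2t]$ to an isolated system with $O(R)$ agents and boundedly many clusters, whose evolution is orderly. The constant $\gamma$ in $\mathcal G$ is unchanged by this choice.

*Step 2: Brownian representation.* Measure time from $s$, and choose an agent $a_l\in C_l$ for $l\in\{-1,0,1,n\}$. Let $\tau_0$ be the first time that an agent outside $C_0$ is within distance $4$ of $C_0$. Let $\tau_1$ be the first time that $a_1,a_n$ share a cluster. Cap both at $R^3$.

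Define a martingale $M_l$ as follows. If $a_l$ is in a cluster of size at least $\gamma R$, the increment is the average noise of that cluster; otherwise it is zero. Stop $M_1$ at $\tau_0\wedge\tau_1$, and the other three at $\tau_0$. At each step the four increments use disjoint sets of noises, so the martingales are orthogonal.

Divide space by $R$ and time by $R^3$. The jumps vanish, and the predictable variations grow at rate at most $b_2=\sigma^2/\gamma$. Along a subsequence, the martingales, their variations, the two stopping times and the initial relative positions converge jointly in law. We keep the same symbols for the limits. The $M_l$ are then continuous orthogonal martingales.

Knight's theorem [14, Ch. V, §1] represents continuous orthogonal martingales, on an enlarged space, as $M_l=B_l([M_l])$. Here $[M_l]$ is the quadratic variation and the $B_l$ are independent Brownian motions. Let $Y_l$ be $M_l$ plus the limiting initial position of $a_l$.

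Episodes take vanishing rescaled time and distance. So $Y_l$ is the limiting trajectory of $a_l$ until $M_l$ is stopped, and orderliness gives the following a.s.

- $Y_1\le Y_n$ up to $\tau_0\wedge\tau_1$, and $Y_0\le Y_n$ up to $\tau_0$.
- If $\tau_0<1$, then $Y_0$ meets one of $Y_{-1},Y_1,Y_n$ at time $\tau_0$.
- Until they are stopped, $[M_0]$ and $[M_1]$ grow at rate at least $b_1=\sigma^2\gamma/3$. This is because their clusters contain only agents of $C_0,\dots,C_n$.

*Step 3: an unequal collision.* Put $u_1=b_1/(2b_2)$. The following event has positive probability:

- on $[0,b_2]$, we have $|B_{-1}|,|B_n|<\gamma/3$ and $B_0,B_1>-\gamma/3$;
- on $[0,b_1/2]$, we have $B_0<\gamma/3$;
- $B_1(b_1u_1)>2/\gamma$ and $B_0(3b_1/4)>2/\gamma$.

On this event, $Y_0-Y_{-1}\ge\gamma/3$ always, and $Y_0$ meets neither $Y_1$ nor $Y_n$ by time $u_1$. So $\tau_0>u_1$. Moreover $\tau_1\le u_1$ and $\tau_0\le3/4$, since otherwise $Y_1$ or $Y_0$ would overtake $Y_n$.

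Return to the original system. Along the subsequence, with $Q$-probability bounded away from zero, $C_0$ begins an episode at time $\tau_0$ with a right neighbor that contains $C_1,\dots,C_n$. Both clusters are single points. Their distance lies in $(\lambda,4]$, because it exceeded $4$ one step earlier. They therefore satisfy the hypotheses of Lemma 3.8.

Apply the strong Markov property at $\tau_0$ to these two clusters, run in isolation with the same noises. They produce a separation with conditional probability at least $c$. By orderliness, this run agrees with the true system throughout the episode, outside an event of arbitrarily small probability. Hence $Q(\mathcal A^c)$ stays bounded away from zero along the subsequence, contradicting (12). So $P(\mathcal A)=0$ for every $t_1$. ∎

The two propositions are compatible because collisions are brief. A prescribed late time is unlikely to fall within one, but there is no last collision as there is in a finite population.

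## IV. Conclusions

Under (A1) and (A2), noise of amplitude $w<\epsilon$ synchronizes any two agents of an infinite HK population in probability, in clusters of size of order $t^{1/3}$. It also separates every pair infinitely often, almost surely. The critical amplitude of [3] thus persists for synchronization in probability, while permanent quasi-synchronization is lost. We have not treated the boundary case $w=\epsilon$, noise laws outside (A1), or initial states whose neighbor graph is connected.
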